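\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemm}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\op}[1]{\mathsf{#1}}

\begin{document}

\title[Conditional independence over countable alphabets]{On the high undecidability of conditional independence implication over countable alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
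Conditional independence implication is undecidable, by theorems of Li and of K\"uhne and Yashfe. For random variables with finitely many values it is nevertheless co-recursively enumerable. We determine its exact complexity for countably many values: the problem is $\Pi^1_1$-complete, so the valid implications cannot be defined in first-order arithmetic. The same holds for real random variables with a joint density. For discrete variables of finite entropy the problem is $\Pi^0_2$-complete. For arbitrary real random variables we prove that it is $\Pi^0_2$-hard, even if each statement involves at most three variables. In none of these four classes are the valid implications, or the invalid ones, recursively enumerable. The main reduction simulates an infinite computation on a sequence of increasingly rare events. It uses the finiteness of discrete representations of the three-point line to make infinitely many unbounded choices.
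\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Main results}
A \emph{conditional independence (CI) statement} on a finite set $E$ is an expression $A\perp B\mid C$ with $A,B,C\subseteq E$. The sets may overlap. Random variables $(X_e)_{e\in E}$ satisfy the statement if the tuples $X_A$ and $X_B$ are conditionally independent given $X_C$. Each class $\mathcal K$ of families of random variables has its own logic of such statements.

\begin{prob}
The \emph{CI implication problem for $\mathcal K$} is the following.
\begin{description}
\item[Instance] A finite set $E$, a set $\mathcal A$ of CI statements on $E$, and a further CI statement $c$.
\item[Question] Does every family in $\mathcal K$ that satisfies $\mathcal A$ also satisfy $c$?
\end{description}
\end{prob}

\subsubsection{Discrete random variables}
A random variable is \emph{discrete} if it takes at most countably many values. Li~\cite{Li23} and K\"uhne and Yashfe~\cite{KY} proved that the problem is undecidable for discrete variables, answering a question of Geiger and Pearl~\cite{GP}. Both reductions need only counterexamples with finitely many values. Such counterexamples can be found by a search, so for finite-valued variables the problem lies in $\Pi^0_1$~\cite{AKNS}.

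Our main result shows that countable alphabets make the problem as hard as its definition allows.

\begin{theorem}\label{thm:discrete}
The CI implication problem for discrete random variables is $\Pi^1_1$-complete.
\end{theorem}

Thus the problem stays undecidable even with an oracle for all true sentences of first-order arithmetic. In particular, no arithmetically definable system of axioms and finitary rules derives exactly the valid implications.

In information theory one usually assumes that all entropies are finite. This gives a third level of complexity.

\begin{theorem}\label{thm:entropy}
The CI implication problem for discrete random variables of finite entropy is $\Pi^0_2$-complete.
\end{theorem}

The \emph{CI structure} of a family is the set of CI statements that it satisfies.

\begin{coro}\label{cor:separation}
Some discrete family has a CI structure that no discrete family of finite entropy has. Some discrete family of finite entropy has a CI structure, and hence an entropy function, that no finite-valued family has.
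\end{coro}

\subsubsection{Continuous random variables}
The first theorem transfers to distributions with densities.

\begin{theorem}\label{thm:density}
The CI implication problem for real random variables with a joint Lebesgue density is $\Pi^1_1$-complete. It is $\Pi^1_1$-hard for every subclass containing the families with smooth densities, even if the three sets in each statement are pairwise disjoint.
\end{theorem}

Undecidability alone does not exclude a complete proof system. A known way to recover one is to admit all models: dependencies in databases have a complete proof procedure once infinite relations are allowed~\cite{BV}. We show that this does not work for conditional independence.

\begin{theorem}\label{thm:arbitrary}
The CI implication problem for arbitrary real random variables is $\Pi^0_2$-hard. This holds even if all statements have the form $x\perp y$ or $x\perp y\mid z$ with distinct single variables $x,y,z$. Hence the valid implications are not recursively enumerable.
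\end{theorem}

Theorem~\ref{thm:arbitrary} is only a lower bound, and we do not determine the exact complexity for this class. The distributions in Theorems~\ref{thm:discrete}, \ref{thm:entropy} and~\ref{thm:density} may have zeros. We make no claim about strictly positive distributions.

\subsection{Related work}
The closest earlier results are those of~\cite{Li23,KY}. K\"uhne and Yashfe encode finite quotients of groups in matroids. They use a theorem of Mat\'u\v{s}~\cite{Mat}, by which a discrete representation of a connected matroid of rank at least two is uniform on a finite set. We use this theorem for the three-point line, but apply it conditionally on another random variable. It then supplies infinitely many finite sets with no prescribed bound on their sizes.

Studen\'y~\cite{Stu} showed that conditional independence has no finite axiomatization. Herrmann~\cite{Her} proved undecidability for its database analogue. Li~\cite{LiFO} interpreted true arithmetic in the first-order theory of probabilistic independence. That theory allows nested quantifiers over random variables, whereas our instances are single implications. Yashfe~\cite{Yas} proved that membership in the closure of the entropy region is undecidable. Recent preprints prove that unconditional information inequalities are undecidable~\cite{Bag1,Bag2}, and that closedness and equality of linear images of entropy cones are $\Pi^1_1$-complete~\cite{Images}.

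Several of our tools are standard. Deriving facts by gluing tuples is the chase of database theory~\cite{BV}. Slobodskoi~\cite{Slo} exploited the periodicity of counters in finite structures. Reductions from computable trees are the usual route to high undecidability~\cite{Har}. The passage to disjoint statements by duplicating variables follows an idea of Li~\cite{Li22}. Decision problems for operators given by generators and relations are studied in~\cite{FNT}.

\subsection{Methods and structure of the article}
From a computable tree $T$ we construct an implication with three properties:
\begin{itemize}
\item If it has a discrete counterexample, then $T$ has an infinite path.
\item If $T$ has an infinite path, then it has a discrete counterexample.
\item If $T$ has a bounded infinite path, then it has a discrete counterexample of finite entropy.
\end{itemize}

The implication describes a machine that guesses upper bounds for the entries of a path. A fact about the machine is recorded by a bit which several random variables share on some event. Two facts may be recorded on different events. Conditional independence forces these events to intersect, and further statements produce new facts on the intersection. Each outcome of our counterexample sees at most one step of the computation. We can therefore spread an infinite computation over events with summable probabilities. To make a guess, the machine increases a counter stored in a finite set until the counter repeats itself.

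The sections have the following content.
\begin{enumerate}[(a)]
\item Section~\ref{sec:prelim} fixes notation and states the results we use.
\item Section~\ref{sec:machines} defines the machines and expresses their steps as rules.
\item Section~\ref{sec:implication} translates the rules into CI statements.
\item Sections~\ref{sec:sound} and~\ref{sec:complete} prove the three properties above.
\item Section~\ref{sec:complexity} deduces Theorems~\ref{thm:discrete}, \ref{thm:entropy} and~\ref{thm:density}.
\item Section~\ref{sec:arbitrary} proves Theorem~\ref{thm:arbitrary} by a separate argument with operators on Hilbert space.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation for random variables}
We identify elements of the ground set with their random variables. A \emph{value} of a discrete variable always means a value of positive probability, and we ignore null sets. The statement $A\perp A\mid C$ says that $C$ \emph{determines} $A$, that is, $A$ is a function of $C$. For $C=\emptyset$ it says that $A$ is constant.

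For discrete variables, $A\perp B\mid C$ has two immediate consequences.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If $(a,c)$ and $(b,c)$ are values of $(A,C)$ and $(B,C)$, then $(a,b,c)$ is a value of $(A,B,C)$.
\item\label{F2} If on $\{C=c\}$ an event is determined by $A$ and also by $B$, then its conditional probability is $0$ or $1$.
\end{enumerate}

The next lemma is the case of Mat\'u\v{s}' theorem that we need.

\begin{lemm}\label{lem:line}
Let $X,X',X''$ be pairwise independent discrete variables, each determined by the other two. Then $X$ has finitely many values.
\end{lemm}
\begin{proof}
Any values $x$ of $X$ and $x'$ of $X'$ extend to a value $(x,x',x'')$. Its probability equals each of $\PP(x)\PP(x')$, $\PP(x)\PP(x'')$ and $\PP(x')\PP(x'')$. So $\PP(x)=\PP(x')$, and all values of $X$ have the same positive probability.
\end{proof}

\subsection{Trees and complexity classes}
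We refer to~\cite{Rog} for this material. Hardness is with respect to computable many-one reductions. A set is $\Pi^0_2$ if membership has the form $\forall n\,\exists m\,R$ with $R$ decidable. The set of programs that halt on all inputs is $\Pi^0_2$-complete. A set is $\Pi^1_1$ if membership has the form ``every function $\N\to\N$ satisfies a given arithmetical condition''.

A \emph{tree} is a set of finite sequences of natural numbers that is closed under taking prefixes. A \emph{path} is an infinite sequence with all its finite prefixes in the tree. By Kleene's normal form, for every $\Pi^1_1$ set $S$ there are uniformly computable trees $T_e$ such that $e\in S$ if and only if $T_e$ has no path.

\subsection{Embedding theorems for groups}
These results are needed only in Section~\ref{sec:arbitrary}. See \cite[Chapter IV, \S3 and \S7]{LS}.

\begin{theorem}[Higman--Neumann--Neumann]\label{thm:HNN}
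There is a computable sequence of group words $\omega_j(k,k')$ with the following property. Every group $F$ generated by a sequence $g_1,g_2,\dots$ embeds in
\[\langle F,k,k'\mid g_j=\omega_j(k,k')\text{ for all }j\rangle.\]
\end{theorem}

\begin{theorem}[Higman]\label{thm:Higman}
Every finitely generated group with a recursively enumerable set of defining relations embeds in a finitely presented group.
\end{theorem}

\section{Wheel machines and their rules}\label{sec:machines}

\subsection{Wheel machines}
We use nondeterministic counter machines with one extra cyclic register.

\begin{defn}
A \emph{wheel machine} has registers $0,1,\dots,r$. Registers $1,\dots,r$ are \emph{counters} and hold natural numbers. Register $0$ is either absent or is a \emph{wheel}, which holds an element of some group $\Z/2n\Z$ with $n\ge1$. There are finitely many states, including an initial state $q_0$ and a state $\op{stop}$. Every state other than $\op{stop}$ has a set of successors and one of the following operations.
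\begin{itemize}
\item \emph{Reading operations.} The operation $\op{skip}$ does nothing. The operation $\op{dec}_i$ subtracts $1$ from register $i$; for $i\ge1$ it is enabled only if the counter is positive. The operation $\op{zero}_i$ is enabled only if register $i$ holds $0$; for $i=0$ it removes the wheel.
\item \emph{Writing operations.} The operation $\op{idle}$ does nothing, and $\op{inc}_i$ adds $1$ to register $i$. The operation $\op{new}$ is enabled only if there is no wheel, and it installs a wheel holding $0$.
\end{itemize}
Operations with index $0$ are enabled only if a wheel is present.
\end{defn}

A \emph{run} is a finite sequence of configurations. It starts in $q_0$ with zero counters and no wheel. In each step the operation of the current state, which must be enabled, is executed and a successor is chosen. The wheel sizes are external data: given positive integers $n_0,n_1,\dots$, the wheels installed along a run are $\Z/2n_0\Z,\Z/2n_1\Z,\dots$.

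By inserting $\op{skip}$ and $\op{idle}$ states, we arrange the following.
\begin{enumerate}[label=(N\arabic*)]
\item\label{N1} Reading and writing states alternate.
\item\label{N2} The state $q_0$ and all successors of $\op{inc}_i$ and $\op{new}$ states are $\op{skip}$ states.
\end{enumerate}

\subsection{The machine of a tree}
The subroutine $\op{Guess}$ uses the wheel and two counters $m,k$.
\begin{enumerate}[(1)]
\item Execute $\op{new}$ and set $m=k=0$.
\item Repeat any number of times: execute $\op{inc}_0$ and add $1$ to both $m$ and $k$.
\item Repeat any number of times: execute $\op{dec}_0$ and subtract $1$ from $k$.
\item If $k>0$, execute $\op{zero}_0$ and return $m$. Otherwise the run ends.
\end{enumerate}
A run that ends in this way, or at an operation that is not enabled, does not enter $\op{stop}$.

Let $T$ be a computable tree. The machine $M_T$ does the following for $j=0,1,\dots$. It calls $\op{Guess}$ and stores the result as $b_j$. It then checks whether $T$ contains a sequence $(\sigma_0,\dots,\sigma_j)$ with $\sigma_i\le b_i$ for all $i\le j$, and it enters $\op{stop}$ if there is none. Counter machines can compute every computable function~\cite{Min}, so $M_T$ can be constructed from a program for $T$.

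\begin{lemm}\label{lem:safe}
If $(\pi_j)$ is a path of $T$ and $n_j=\pi_j+1$, then no run of $M_T$ enters $\op{stop}$.
\end{lemm}
\begin{proof}
In step (4) of call number $j$, the wheel holds $k$ modulo $2n_j$, and $k\le m$. So any returned value satisfies $b_j\ge 2n_j>\pi_j$. The sequence $(\pi_0,\dots,\pi_j)$ therefore passes the check.
\end{proof}

\subsection{The rules of a machine}
We introduce the \emph{slots}
\[o,\qquad \kappa_0,\ \kappa_1,\qquad (i,0),\ (i,1)\quad(0\le i\le r).\]
Register $i$ will be stored as a chain of objects that alternate between the slots $(i,0)$ and $(i,1)$. The \emph{clock slots} $\kappa_0,\kappa_1$ play no role in the computation. They are needed for the probability estimate in Lemma~\ref{lem:weights}.

Each of the following \emph{predicates} $P$ has a set $V_P$ of slots. Here $e\in\{0,1\}$.
\begin{itemize}
\item The three \emph{seeds} $A_1,A_2,A_3$ have the single slot $o$.
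\item $K_e$ has the single slot $\kappa_e$.
\item $Z_i$ has the single slot $(i,0)$. It marks the bottom of a chain.
\item $S_{i,e}$ has the slots $(i,0),(i,1)$. It says that the object in $(i,e)$ lies directly above the other one.
\item $C_{q,V}$ has the slot set $V$. Here $q$ is a state, and $V$ consists of $o$, one clock slot, one slot of each counter, and at most one slot of register $0$.
\end{itemize}

A \emph{rule} has two predicates as premises and a set of predicates as conclusions. The \emph{initial rule} is
\[A_1,A_2\ \Longrightarrow\ C_{q_0,V_0},K_0,Z_1,\dots,Z_r,\qquad V_0=\{o,\kappa_0,(1,0),\dots,(r,0)\}.\]
Every other rule has premises $C_{q,V}$ and $Q$. Its conclusions are the predicates $C_{q',V'}$ for all successors $q'$ of $q$, together with those in the last column below. In the table, $\kappa_c$ and $(i,e)$ denote slots in $V$. To \emph{flip} a slot is to replace it by the other slot of its pair.
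\[
\begin{array}{llll}
\text{operation of }q & Q & \text{change from $V$ to $V'$} & \text{further conclusions}\\ \hline
\op{skip} & A_3 & \text{none} & \\
\op{dec}_i & S_{i,e} & \text{flip }(i,e) & \\
\op{zero}_i & Z_i & \text{remove $(0,0)$ if $i=0$} & \\
\op{idle} & K_c & \text{flip }\kappa_c & K_{1-c}\\
\op{inc}_i & K_c & \text{flip $\kappa_c$ and $(i,e)$} & K_{1-c},\ S_{i,1-e}\\
\op{new} & K_c & \text{flip $\kappa_c$, add $(0,0)$} & K_{1-c},\ Z_0
\end{array}
\]
There is no rule for $\op{zero}_i$ unless $(i,0)\in V$. There is none for $\op{inc}_0$ or $\op{dec}_0$ if $V$ has no wheel slot, and none for $\op{new}$ if $V$ has one.

Two predicates are \emph{partners} if they are the premises of a rule or are distinct seeds. Partners have exactly one common slot.

\begin{lemm}\label{lem:partners}
The predicates in a rule are distinct, and the premises are the only partners among them.
\end{lemm}
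\begin{proof}
Distinctness follows from \ref{N1} and the table. No conclusion is a seed, so any other pair of partners would contain some $C_{q,V}$. Such a predicate has at most one partner. It therefore suffices to look at the conclusions $C_{q',V'}$ with $q'\ne\op{stop}$.

After a reading operation the partner of $C_{q',V'}$ is a clock predicate, and the rule contains none. After $\op{idle}$ the partner is one of $A_3,Z_i,S_{i,e}$, and the rule contains none of these. In the remaining cases the partner is $A_3$ by \ref{N2}, and the rule does not contain $A_3$.
\end{proof}

\section{The implication associated to a tree}\label{sec:implication}

\begin{construction}\label{con:main}
Take the slots, predicates and rules of $M_T$. The ground set consists of
\begin{itemize}
\item the variables $\Lambda,Y,X',X'',\Psi_{12},\Psi_{13},\Psi_{23}$,
\item a \emph{label} $L_v$ and a variable $X_v$ for each slot $v$, and
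\item variables $F_P$ and $\Phi_P$ for each predicate $P$.
\end{itemize}
These are distinct, except that \emph{the wheel labels $L_{(0,0)}$ and $L_{(0,1)}$ are the same variable}. Write $J_P=(F_P,(L_v)_{v\in V_P})$. The set $\mathcal A_T$ consists of the following CI statements.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $\Lambda$ determines every $L_v$ and every $F_P$. The label $L_o$ is constant. For every slot, $X_v\perp\Lambda\mid L_v$.
\item\label{C2} $(J_P,X_v)$ determines $\Phi_P$, for every predicate $P$ and every $v\in V_P$.
\item\label{C3} $J_P\perp J_Q\mid L_u$ whenever $P,Q$ are partners with common slot $u$.
\item\label{C4} $\Phi_P\perp\Phi_Q\mid(\Phi_R,\Lambda)$ whenever $R$ is a conclusion of a rule with premises $P,Q$.
\item\label{C5} $\Lambda$ determines $\Phi_P$ for every $P=C_{\op{stop},V}$.
\item\label{C6} Given $L_{(0,0)}$, the variables $X_{(0,0)},X',X''$ are pairwise independent and each is determined by the other two.
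\item\label{C7} For $1\le i<j\le3$, each of $(\Phi_{A_i},\Lambda)$ and $(\Phi_{A_j},\Lambda)$ determines $\Psi_{ij}$, and $\Phi_{A_i}\perp\Phi_{A_j}\mid(\Psi_{ij},\Lambda)$.
\item\label{C8} $Y\perp X_o\mid(\Phi_{A_i},J_{A_i})$ for $i=1,2,3$.
\end{enumerate}
The \emph{implication associated to $T$} is $\mathcal A_T\Rightarrow(X_o\perp Y)$.
\end{construction}

The implication is computable from a program for $T$.

\section{From counterexamples to paths}\label{sec:sound}

Throughout this section, fix discrete random variables that satisfy $\mathcal A_T$ but not $X_o\perp Y$.

\subsection{Objects and facts}
Let $\Omega_v(l)$ be the set of values of $X_v$ given $L_v=l$. By \ref{C1}, it is also the set of values of $X_v$ given $\Lambda=\lambda$, for every $\lambda$ at which $L_v=l$. Let $\ell$ be a value of $J_P$ with labels $l_v$. For each $v\in V_P$, statement \ref{C2} gives a function $\varphi_{P,v,\ell}$ on $\Omega_v(l_v)$ such that
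\[\Phi_P=\varphi_{P,v,\ell}(X_v)\qquad\text{on }\{J_P=\ell\}.\]

\begin{defn}
An \emph{object} in slot $v$ is a pair $(l,D)$, where $l$ is a value of $L_v$ and $\emptyset\ne D\subsetneq\Omega_v(l)$. A predicate $P$ \emph{holds} of objects $(l_v,D_v)_{v\in V_P}$ if there are a value $\ell$ of $J_P$ with labels $l_v$ and a set $G$ such that
\[D_v=\varphi_{P,v,\ell}^{-1}(G)\qquad\text{for all }v\in V_P.\]
\end{defn}

\begin{lemm}\label{lem:chase}
\leavevmode
\begin{enumerate}[(a)]
\item Suppose objects are assigned to the slots of the premises of a rule so that both premises hold. Then the assignment extends to the remaining slots of the rule so that all conclusions hold.
\item No predicate $C_{\op{stop},V}$ holds of any objects.
\item Objects related by $S_{0,0}$ or $S_{0,1}$ have the same label. The slot $(0,0)$ has only finitely many objects with any given label.
\end{enumerate}
\end{lemm}
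\begin{proof}
(a) Let $P,Q$ be the premises and $u$ their common slot. The witnessing values of $J_P$ and $J_Q$ have the same label at $u$. By \ref{C3} and \ref{F1}, both occur at some value $\lambda$ of $\Lambda$. Condition on $\Lambda=\lambda$.

For $v\in V_P$, the events $\{X_v\in D_v\}$ all equal one event determined by $\Phi_P$. The same is true for $Q$. Since $u$ is common to both, we obtain a single event $\mathcal E$ that is determined by $\Phi_P$ and by $\Phi_Q$. Its probability is strictly between $0$ and $1$.

Let $R$ be a conclusion and $\ell$ the value of $J_R$ at $\lambda$. By \ref{C4} and \ref{F2}, $\mathcal E=\{\Phi_R\in G\}$ for some set $G$. For $w\in V_R$, let $l_w$ be the label at $\lambda$ and put $D'_w=\varphi_{R,w,\ell}^{-1}(G)$. Then $\mathcal E=\{X_w\in D'_w\}$. Every element of $\Omega_w(l_w)$ occurs given $\lambda$, so this equation determines $D'_w$. Hence $D'_w$ is nonempty and proper, does not depend on $R$, and equals $D_w$ if $w$ was already assigned. The objects $(l_w,D'_w)$ are the required extension.

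(b) Otherwise, for some $\lambda$, an event determined by $\Phi_P$ with $P=C_{\op{stop},V}$ would have conditional probability strictly between $0$ and $1$. This contradicts \ref{C5}.

(c) The two wheel slots share their label variable. By \ref{C6} and Lemma~\ref{lem:line}, each set $\Omega_{(0,0)}(l)$ is finite.
\end{proof}

The dependence of $X_o$ and $Y$ starts the computation.

\begin{lemm}\label{lem:seed}
There is an object in slot $o$ of which $A_1$, $A_2$ and $A_3$ all hold.
\end{lemm}
\begin{proof}
Let $H$ be the Hilbert space of square-integrable functions of $X_o$ with mean zero. For a value $\ell$ of $J_{A_i}$, let $\pi_{i,\ell}$ be the projection of $H$ onto the functions that factor through $\varphi_{A_i,o,\ell}$. Let $H_i$ be the closed span of the ranges of all $\pi_{i,\ell}$.

For $i<j$, the projections $\pi_{i,\ell}$ and $\pi_{j,\ell'}$ commute. Indeed, $\ell$ and $\ell'$ occur together at some $\lambda$, by \ref{C3} and because $L_o$ is constant. Conditioning on $\lambda$ does not change the law of $X_o$. By \ref{C7}, both products of the two projections are then the conditional expectation given $\Psi_{ij}$. In particular, $\pi_{i,\ell}$ preserves $H_j$ whenever $i\ne j$.

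Choose a bounded function $h$ such that $g=\EE[h(Y)\mid X_o]-\EE h(Y)$ is nonzero. By \ref{C2} and \ref{C8}, the conditional expectation $\EE[h(Y)\mid X_o,J_{A_i}=\ell]$ factors through $\varphi_{A_i,o,\ell}$. Since $J_{A_i}$ is independent of $X_o$, centering and averaging over $\ell$ gives $g\in H_i$. This holds for $i=1,2,3$.

As $g\in H_1$, some $g_1=\pi_{1,\ell_1}g$ is nonzero, and $g_1\in H_2\cap H_3$. In the same way some $g_2=\pi_{2,\ell_2}g_1\in H_3$ is nonzero, and some $g_3=\pi_{3,\ell_3}g_2$ is nonzero. The three projections commute, so $g_3$ lies in all three ranges. It is not constant, and any nonempty level set of $g_3$ gives the desired object.
\end{proof}

\subsection{Following the machine}

\begin{prop}\label{prop:sound}
If the implication associated to $T$ has a discrete counterexample, then $T$ has a path.
\end{prop}
\begin{proof}
Say that objects $(x_v)_{v\in V}$ \emph{display} the state $q$ and counter values $c_1,\dots,c_r$ if the following conditions hold.
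\begin{itemize}
\item $C_{q,V}$ holds of them, $A_3$ holds of $x_o$, and the appropriate $K_e$ holds of the clock object.
\item For each $i\ge1$ the object of counter $i$ is the last member of a chain $z_0,\dots,z_{c_i}$. Here $z_t$ is in slot $(i,t\bmod2)$, the predicate $Z_i$ holds of $z_0$, and $S_{i,\,t\bmod 2}$ holds of $z_{t-1},z_t$.
\end{itemize}
By Lemma~\ref{lem:seed} and the initial rule, some objects display $q_0$ with zero counters. By Lemma~\ref{lem:chase}(a), we can follow $\op{skip}$, $\op{idle}$ and every enabled counter operation into any successor state. Decrements use the chain already constructed.

We claim that we can also follow each call of $\op{Guess}$ until it returns. The rule for $\op{new}$ gives a wheel object $y_0$ satisfying $Z_0$. Repeating step (2) gives a chain $y_0,y_1,y_2,\dots$. By Lemma~\ref{lem:chase}(c), there are $s<t$ with $y_{2s}=y_{2t}$. Leave step (2) after $2t$ rounds. The current wheel object is now $y_{2s}$, so we can perform $2s$ rounds of step (3) along the chain $y_{2s},\dots,y_0$. Then $k=2t-2s>0$ and the rule for $\op{zero}_0$ applies. The call returns $2t$.

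By Lemma~\ref{lem:chase}(b), we never display $\op{stop}$. We therefore obtain an infinite sequence $b_0,b_1,\dots$ for which every check succeeds. The sequences in $T$ bounded by $(b_j)$ form an infinite, finitely branching tree. By K\H{o}nig's lemma it has a path.
\end{proof}

\section{From paths to counterexamples}\label{sec:complete}

Now suppose that $T$ has a path. Fix the wheel sizes of Lemma~\ref{lem:safe}, so that no run enters $\op{stop}$. We first record all runs in a countable structure and then assign probabilities to its finite pieces.

\subsection{Sites, tokens and clusters}
A \emph{site} is a finite set of \emph{cells}, each belonging to a slot. An ordinary site has one cell. A wheel site has cells indexed by $\Z/2n\Z$, with the even ones in slot $(0,0)$ and the odd ones in slot $(0,1)$.

A \emph{token} for a predicate $P$ is a set of disjoint tuples of cells, where each tuple has one cell in every slot of $V_P$. Each wheel site comes with one token for $S_{0,e}$ for each $e$. This token consists of all pairs $(j-1,j)$ with $j\equiv e\pmod 2$. Every other token consists of a single tuple. Tokens created separately are regarded as distinct.

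\begin{construction}\label{con:tokens}
At depth $0$, create a site in slot $o$ and a token on it for each seed. To apply the initial rule, create a site in each slot of $V_0\setminus\{o\}$ and a token for each conclusion. These have depth $1$. Attach the token for $C_{q_0,V_0}$ to the run of length $1$.

Suppose the token $f$ is attached to a run of length $t$, and the operation of the last state is enabled. We apply its rule as follows. In the slots of $f$, keep the cells of $f$. In each other slot of the conclusions, take
\begin{itemize}
\item for $\op{dec}_i$ with $i\ge1$, the cell directly below the current one;
\item for $\op{dec}_0$ or $\op{inc}_0$, the previous or next cell of the wheel;
\item for $\op{inc}_i$ with $i\ge1$, a new ordinary site directly above the current cell;
\item for $\op{new}$, the cell $0$ of a new wheel site of the prescribed size;
\item in the flipped clock slot, a new ordinary site.
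\end{itemize}
Create a token on these cells for each conclusion, except that for $S_{0,e}$ we use the existing token of the wheel. Everything created in this step has depth $t+1$. Attach the tokens for the predicates $C_{q',V'}$ to the corresponding extensions of the run.
\end{construction}

Let $f,g$ be tokens for two partners that use the same site in the common slot. We order them so that $f$ belongs to the predicate $C_{q,V}$, or to the seed of smaller index. Their \emph{cluster} $B(f,g)$ consists of $f$ and $g$ and, if the rule with these premises was applied, the tokens for its conclusions.

\begin{lemm}\label{lem:clusters}
\leavevmode
\begin{enumerate}[(a)]
\item A token $f$ attached to a run is the first member of at most one cluster $B(f,g)$. If the rule was not applied in this cluster, then the operation is $\op{zero}_0$ and $f,g$ use different cells of the wheel.
\item A cluster has at most one token for each predicate. Its only two tokens for partners are $f$ and $g$.
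\item Identify cells that lie in a common tuple of a token in the cluster, and take the transitive closure. Then no two cells of one slot are identified. If the rule was applied, each conclusion has a tuple identified with that of $f$.
\end{enumerate}
\end{lemm}
\begin{proof}
The token $g$ was created together with its site in the common slot, so it is unique. A counter site carries a token for $Z_i$ exactly when it is the bottom of its chain. It is the upper cell of a token for $S_{i,e}$ exactly when it lies in $(i,e)$ and is not the bottom. So the existence of $g$ implies that the operation is enabled, except possibly for $\op{zero}_0$. This proves (a). Part (b) is Lemma~\ref{lem:partners}.

For (c), suppose first that the rule was applied. The tokens with one tuple use a single cell in each slot, and all these cells become identified. There is at most one wheel token for $S_{0,e}$. One of its pairs consists of the old and new positions, and its other pairs form separate classes. If no rule was applied, then $g$ consists of a single cell and causes no identifications.
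\end{proof}

\subsection{The weights}
Let $M\ge3$ bound the number of successors of a state, the number of sites created in one step, and the number of tokens created in one step. There are at most $M^d$ sites and at most $M^d$ tokens of each depth $d\ge1$. There are at most $3M^t$ clusters $B(f,g)$ with $f$ of depth $t$. Put
\[\gamma=\frac1{4M},\qquad\delta=\gamma^{M+1}.\]
For a parameter $\eta>0$, assign to sites $s$, tokens $h$ and clusters the weights
\[p(s)=\gamma^{\operatorname{depth}(s)},\qquad
\theta(h)=\eta\,\delta^{\operatorname{depth}(h)},\qquad
\mu(B(f,g))=\frac{\theta(f)\theta(g)}{\prod_s p(s)}.\]
The product runs over the sites created when the rule was applied to $f,g$. It is $1$ if there are none.

\begin{lemm}\label{lem:weights}
For sufficiently small $\eta$ we have $\sum_h\theta(h)\le\frac12$, and every token $h$ satisfies
\[\sum_{B\ni h}\mu(B)\le\tfrac12\theta(h).\]
\end{lemm}
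\begin{proof}
The first sum is at most $3\eta\sum_d(M\delta)^d$. For the second, let $h\in B=B(f,g)$, where $f$ has depth $t$. Then $h$ has depth at most $t+1$.

Suppose that sites were created for $B$. Then the rule is the initial rule or a writing rule. By \ref{N1} the clock token is renewed in every second step, so $g$ has depth at least $t-1$. Therefore
\[\frac{\mu(B)}{\theta(h)}\le\frac{\eta\,\delta^{t}\delta^{t-1}}{\delta^{t+1}\gamma^{M(t+1)}}\le\eta\,\delta^{-3}\gamma^t.\]
If no sites were created, then $\mu(B)=\theta(f)\theta(g)$. For $h=g$ the same bound holds, since the ratio is $\eta\delta^t$. For $h\ne g$ the ratio is at most $\eta/\delta$. A given token is in this last situation at most twice, once as $f$ and once as a conclusion. Altogether
\[\sum_{B\ni h}\frac{\mu(B)}{\theta(h)}\le\frac{2\eta}{\delta}+3\eta\,\delta^{-3}\sum_{t\ge0}(M\gamma)^t,\]
which is at most $\frac12$ for small $\eta$.
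\end{proof}

\subsection{The random variables}

\begin{prop}\label{prop:complete}
If $T$ has a path, then the implication associated to $T$ has a discrete counterexample. If the path is bounded, the counterexample can be chosen to have finite entropy.
\end{prop}
\begin{proof}
\emph{The labels.} Let $L_o$ be the site of depth $0$. Choose the other label variables independently, counting the two wheel labels as one variable. The label $L_v$ equals a site $s$ of slot $v$ with probability $p(s)$, and is empty otherwise. This is possible because $\sum_{d\ge1}(M\gamma)^d<1$. Write $L$ for the tuple of labels. A token \emph{fits} if all its sites are selected by $L$. A cluster fits if all its tokens do.

Given $L$, choose a set $U$ of \emph{active} tokens by
\begin{align*}
\PP(U=B\mid L)&=\mu(B)\,\mathbf 1[B\text{ fits}]&&\text{for clusters }B,\\
\PP(U=\{h\}\mid L)&=\theta(h)\,\mathbf 1[h\text{ fits}]-\sum_{B\ni h}\mu(B)\,\mathbf 1[B\text{ fits}]&&\text{for tokens }h.
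\end{align*}
By Lemma~\ref{lem:weights} these numbers are nonnegative and sum to at most $\frac12$. Let $U=\emptyset$ with the remaining probability. Put $\Lambda=(L,U)$. Let $F_P$ be the active token for $P$, or empty if there is none. By construction,
\begin{equation}\label{eq:single}
\PP(F_P=f\mid L)=\theta(f)\,\mathbf 1[f\text{ fits}],
\end{equation}
and this depends only on the labels in $V_P$.

We verify \ref{C3}. Let $f,g$ be tokens for partners $P,Q$. By Lemma~\ref{lem:clusters}(b), both are active only if $B(f,g)$ exists and $U=B(f,g)$. This cluster fits exactly when $f$ and $g$ fit and its newly created sites are selected. The new sites belong to distinct label variables, none of which occurs in $J_P$ or $J_Q$. Averaging over these labels cancels the denominator of $\mu$, so
\begin{equation}\label{eq:pair}
\PP\bigl(F_P=f,\,F_Q=g\mid (L_v)_{v\in V_P\cup V_Q}\bigr)=\theta(f)\theta(g)\,\mathbf 1[f\text{ fits}]\,\mathbf 1[g\text{ fits}].
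\end{equation}
If $f,g$ use different sites in the common slot, both sides vanish. By \eqref{eq:single} and \eqref{eq:pair}, $F_P$ and $F_Q$ are independent given these labels; the equations for empty values follow by subtraction. The label variables are independent, and $L_u$ is the only one common to $J_P$ and $J_Q$. This gives \ref{C3}.

\emph{The bits.} Given $\Lambda$, identify cells of the selected sites along the tuples of the active tokens. Assign independent fair bits to the resulting classes. Let $X_v$ be the string of bits on the selected cells in slot $v$. Let $\Phi_P$ be the string of bits on the tuples of $F_P$, which is empty if $F_P$ is empty.

By Lemma~\ref{lem:clusters}(c), $X_v$ is a uniform string given $\Lambda$, and its length depends only on $L_v$. So \ref{C1} holds. Each tuple of a token has a cell in every slot of its predicate, which gives \ref{C2}. There are no tokens for the state $\op{stop}$, which gives \ref{C5}.

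For \ref{C4}, fix a value of $\Lambda$. If one premise has no active token, its variable is constant and there is nothing to prove. Otherwise $U=B(f,g)$, where $f$ is a token for $P$, say. If the rule was applied, then $\Phi_R$ determines $\Phi_P$ by Lemma~\ref{lem:clusters}(c). If it was not, then $\Phi_R$ is constant, and $\Phi_P,\Phi_Q$ are independent bits by Lemma~\ref{lem:clusters}(a) and (c).

For \ref{C6}, let $X'$ be a fresh uniform string of the same length as $X_{(0,0)}$, and let $X''$ be their sum modulo $2$. For \ref{C7}, let $\Psi_{ij}=X_o$ if both seeds are active, and let it be empty otherwise.

\emph{The variable $Y$.} Let $a_1,a_2,a_3$ be the seed tokens. The probabilities $\alpha_i=\PP(U=\{a_i\})$ and $\alpha_0=\PP(U=\emptyset)$ are positive by Lemma~\ref{lem:weights}. Define
\[\beta=c\Bigl(\sum_{i=1}^3\frac{\mathbf 1[U=\{a_i\}]}{\alpha_i}-\frac{2\cdot\mathbf 1[U=\emptyset]}{\alpha_0}\Bigr),\]
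with $c>0$ so small that $|\beta|\le1$. Then $\EE\beta=c$, while $\EE[\beta\,\mathbf 1[a_i\notin U]]=0$ for each $i$. Given $\Lambda$, let $\varepsilon$ be a fresh bit that equals $0$ with probability $(1+\beta)/2$. Put $Y=X_o+\varepsilon$ modulo $2$.

The fair bit $X_o$ is independent of $(\Lambda,\varepsilon)$. Given $a_i\in U$ we have $\Phi_{A_i}=X_o$, and given $a_i\notin U$ the bit $\varepsilon$ is fair. So \ref{C8} holds. Unconditionally $\varepsilon$ is biased, so $X_o$ and $Y$ are dependent. We have constructed a discrete counterexample.

\emph{Entropy.} Group the nonempty values of each $L_v$ and of $U$ by depth, using the depth of $f$ for $B(f,g)$. Group $d$ has $O(M^d)$ values and total probability $O(4^{-d})$. So $\Lambda$ has finite entropy. If the path is bounded, then so are the wheel sizes. Every variable is then either a function of $\Lambda$ or finite-valued.
\end{proof}

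\section{The complexity of discrete implication}\label{sec:complexity}

\subsection{Countable alphabets}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
By Propositions~\ref{prop:sound} and~\ref{prop:complete}, the implication associated to $T$ is valid for discrete variables exactly when $T$ has no path. Kleene's normal form gives $\Pi^1_1$-hardness.

A distribution on $\N^E$ is a sequence of real numbers and can be coded by a function $\N\to\N$. It is an arithmetical condition that a function codes a distribution satisfying $\mathcal A$ but not $c$. So the problem lies in $\Pi^1_1$.
\end{proof}

\subsection{Finite entropy}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Consider a sentence $\forall n\,\exists m\,R(n,m)$ with $R$ decidable. Let $T$ consist of the empty sequence and those sequences $(n,0,\dots,0)$ of length $j$ for which $R(n,m)$ fails for all $m<j$. This tree has a path exactly when the sentence is false, and every path is bounded. Propositions~\ref{prop:sound} and~\ref{prop:complete} give $\Pi^0_2$-hardness.

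For the upper bound, number the values of a variable $X$ as $1,2,\dots$ in order of decreasing probability. Then $\PP(X=k)\le1/k$, so $\EE\lfloor\log_2X\rfloor\le H(X)$. Conversely, $\EE\lfloor\log_2X\rfloor<\infty$ implies $H(X)<\infty$, by comparison with the distribution proportional to $k^{-2}$.

Fix a positive integer $b$. Take unknowns $p_A(y)\in[0,1]$ for all $A\subseteq E$ and $y\in\{1,2,\dots\}^A$. Require $p_\emptyset=1$ and, for all $N\ge2$, $A$, $y$ and $e\in E$,
\[0\le p_A(y)-\sum_{z\in\{1,\dots,N\}^{E\setminus A}}p_E(y,z)\le\frac{|E|\,b}{\lfloor\log_2N\rfloor},\qquad
\sum_{k\le N}p_{\{e\}}(k)\lfloor\log_2k\rfloor\le b.\]
By Markov's inequality, the solutions are exactly the systems of marginals of distributions with $\EE\lfloor\log_2X_e\rfloor\le b$ for all $e$. Each CI statement is a countable list of quadratic equations in these unknowns. Add all equations for $\mathcal A$. Choose one equation for $c$ and require its two sides to differ by at least $1/b$.

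The implication fails exactly when this system is solvable for some $b$ and some choice of that equation. The system is a computable list of closed semialgebraic conditions, each in finitely many unknowns. By compactness it is solvable exactly when all its finite subsystems are. Solvability of a finite subsystem is decidable by Tarski's theorem. Hence failure has the form $\exists\,\forall$ with a decidable matrix, and validity is $\Pi^0_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
The classes of finite-valued, finite-entropy and discrete families are nested. Their implication problems are respectively in $\Pi^0_1$, $\Pi^0_2$-complete and $\Pi^1_1$-complete, so they are distinct. Their sets of CI structures are therefore distinct too. Finally, a finite entropy function determines the CI structure.
\end{proof}

\subsection{Distributions with densities}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
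We reduce from the discrete problem. Given an instance on $E$, take variables $X_{e,i}$ for $e\in E$ and $i=1,2,3$. Replace each statement $A\perp B\mid C$, including the conclusion, by
\[A\times\{1\}\ \perp\ B\times\{2\}\ \mid\ C\times\{3\}.\]
For every $e$ and all $i\ne j$, add the premise that, given $X_{e,j}$, the variable $X_{e,i}$ is independent of the tuple of all remaining variables. All these statements have pairwise disjoint sets.

Suppose real variables with a joint density satisfy the added premises. Work with completed $\sigma$-algebras. An event determined by two of the three copies of $e$ is independent of itself given the third, so the third determines it as well. Thus the three pairwise intersections of their $\sigma$-algebras coincide. Up to null sets, this intersection is generated by a real variable $G_e$.

The law of $(X_{e,1},X_{e,2})$ is absolutely continuous with respect to the product of its marginals. The same is therefore true of $(G_e,G_e)$. The part of the diagonal over non-atoms is null for the product measure, so $G_e$ is discrete.

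The conditional expectation of a bounded function of $X_{e,i}$ given all other variables is determined by each of the two other copies of $e$. It is therefore a function of $G_e$. It follows that, given $(G_e)_{e\in E}$, the $X_{e,i}$ are independent, and the law of $X_{e,i}$ depends only on $G_e$. Also $X_{e,i}$ determines $G_e$. Hence a translated statement holds for the $X_{e,i}$ exactly when the original holds for the $G_e$. So a counterexample with a density gives a discrete counterexample.

Conversely, let $(G_e)$ be a counterexample with values in $\N$. Put $X_{e,i}=G_e+W_{e,i}$, where the $W_{e,i}$ are fresh independent variables with a smooth density supported in $[0,\frac12]$. This is a counterexample to the new instance with a smooth joint density.

For membership in $\Pi^1_1$, code a density $f$ by a rapidly convergent sequence of rational step functions in $L^1$. For disjoint sets, $A\perp B\mid C$ says that the marginal densities satisfy $f_{ABC}f_C=f_{AC}f_{BC}$ almost everywhere. Equivalently, the corresponding differences for the step functions tend to zero in measure on every bounded box. This is an arithmetical condition. For overlapping sets, remove $C$ from $A$ and $B$. If they still meet, the statement fails for every density.
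\end{proof}

\section{Arbitrary random variables}\label{sec:arbitrary}

Lemma~\ref{lem:line} fails without discreteness, so this section uses a different reduction. We first encode equations between operators by CI statements. We then use Bessel's inequality to draw one conclusion from infinitely many consequences of these equations.

\subsection{Monomial systems}
A \emph{monomial system} consists of finitely many letters $g$ and finitely many relations $u=v$ or $u=0$. Here $u,v$ are words, possibly empty, in the symbols $g,g^*$. A \emph{representation} assigns bounded operators on a real Hilbert space to the letters so that the relations hold. A word \emph{vanishes} if it is zero in every representation.

\begin{prop}\label{prop:operators}
From a monomial system and a word $w$ one can compute a CI implication that is valid for all real random variables if and only if $w$ vanishes. Its statements have the form $x\perp y$ or $x\perp y\mid z$ with distinct single variables.
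\end{prop}
\begin{proof}
\emph{Equal lengths.} Add a letter $h$ with $h=h^*$ that commutes with all letters. Pad the shorter side of each relation $u=v$ with copies of $h$, and replace $w$ by $hw$. If $hw$ vanishes in the new system, then taking $h=1$ shows that $w$ vanishes in the old one. Conversely, on the spectral subspace where $|h|\ge\epsilon$, the operators $gh^{-1}$ represent the old system. If $w$ vanishes, letting $\epsilon\to0$ gives $hw=0$. We may thus assume that the two sides of each relation $u=v$ have equal length.

\emph{The implication.} Let $\Delta$ be the graph with a vertex $*$ and a triangle $*,g',g''$ for each letter $g$. The symbol $g$ corresponds to the closed walk $*,g',g'',*$, and $g^*$ to its reverse. The variables are the vertices of the Cartesian product of $\Delta$ with a cube $\{0,1\}^m$. Write $x^i$ for the neighbour of $x$ in cube direction $i$, and put $x_0=(*,0)$. For each ordered edge $(x,y)$ with $y\ne x^i$, impose
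\begin{equation}\label{eq:square}
x\perp y^i\mid y\qquad\text{and}\qquad x\perp y^i\mid x^i.
\end{equation}

Consider a word whose walk has length $n$, and a list of at least $n+3$ distinct cube directions. Its \emph{lift} is the path $x_0,x_1,\dots$ that first takes three cube steps, then follows each step of the walk by one cube step, and finally takes the remaining cube steps. The cube steps follow the list.

For a relation $u=v$, reserve $n+3$ new directions. Lift $u$ with this list and $v$ with the reversed list. For a relation $u=0$, lift $u$ with new directions and impose that $x_0$ is independent of the endpoint. Lift $w$ with $n+3$ new directions followed by all other directions. The number $m$ is the total number of directions reserved. These lifts are simple paths. They meet only in $x_0$ and in the common endpoints of relations $u=v$. Along each lift, impose
\begin{equation}\label{eq:path}
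x_0\perp x_{j+1}\mid x_j\qquad(j\ge1).
\end{equation}
The conclusion is that $x_0$ is independent of the endpoint of the lift of $w$.

\emph{Suppose $w$ vanishes.} Take random variables satisfying the premises. Let $H_x$ be the space of square-integrable functions of $x$ with mean zero, and let $T_{xy}\colon H_y\to H_x$ be conditional expectation. Then $T_{xy}^*=T_{yx}$. The statement $x\perp y\mid z$ implies $T_{xy}=T_{xz}T_{zy}$, and $x\perp y$ is equivalent to $T_{xy}=0$.

On $\bigoplus_xH_x$, let $D_i$ be the self-adjoint operator with blocks $T_{xx^i}$. For an ordered edge $(a,b)$ of $\Delta$, let $N_{ab}$ have the blocks $T_{(a,s)(b,s)}$ for all $s\in\{0,1\}^m$. By \eqref{eq:square}, the $D_i$ commute with each other and with every $N_{ab}$. Let the letter $g$ act on $\bigoplus_sH_{(*,s)}$ as $N_{*g'}N_{g'g''}N_{g''*}$, and let $P_s$ be the projection onto summand $s$. Write $D_I=\prod_{i\in I}D_i$ and $D=D_1\cdots D_m$.

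If the relation $u=v$ uses the set $I$ of directions, then \eqref{eq:path} gives $P_0(u-v)D_I=0$. If $s$ has support $S$, then $D_SP_0=P_sD_S$, so $P_s(u-v)D_SD_I=0$. As this holds for all $s$, we get $(u-v)D^2=0$. The same argument applies to relations $u=0$. Since $D$ is self-adjoint, the ranges of $D$ and $D^2$ have the same closure. This closure is invariant under the letters and their adjoints, so it carries a representation. Hence $wD=0$. By \eqref{eq:path}, the conditional expectation between the two ends of the lift of $w$ is a block of $wD$. So the conclusion holds.

\emph{Suppose $w\ne0$ in some representation.} We may take its Hilbert space $H$ to be separable. For $\rho>0$ define a self-adjoint block operator $\Sigma$ on $\bigoplus_xH$ as follows. Its diagonal blocks are $1$. Put $\Sigma_{(*,s)(g',s)}=\rho g$, and let the blocks on all other undirected edges be $\rho\cdot1$. For the pairs in \eqref{eq:square}, put $\Sigma_{xy^i}=\rho\Sigma_{xy}$. Along each lift, let $\Sigma_{x_0x_j}$ be the product of the edge blocks. Complete these by adjoints and set all remaining blocks to zero.

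These prescriptions are consistent. For $j=2$, the product along a lift agrees with the block from \eqref{eq:square}. For $j\ge3$, the vertex $x_j$ has at least three nonzero cube coordinates, so $(x_0,x_j)$ is neither an edge nor a pair in \eqref{eq:square}. At a common endpoint of two lifts the products agree, because $u=v$ and the lifts have equal length.

For small $\rho$ the operator $\Sigma$ is positive definite. Take a centered Gaussian process with covariance $\Sigma$. Let the variable $x$ be its restriction to an orthonormal basis of summand $x$. For such variables, $x\perp y\mid z$ is equivalent to $\Sigma_{xy}=\Sigma_{xz}\Sigma_{zy}$, and $x\perp y$ to $\Sigma_{xy}=0$. So all premises hold. The conclusion fails, since its block is a nonzero multiple of $w$. A Borel embedding of $\R^{\N}$ in $\R$ makes the variables real-valued.
\end{proof}

\subsection{Valid implications are not recursively enumerable}

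\begin{prop}\label{prop:vanishing}
Deciding whether a word vanishes in a monomial system is $\Pi^0_2$-hard.
\end{prop}
\begin{proof}
For a program $e$, let $W_e$ be the set of $n\ge1$ such that $e$ halts on all inputs smaller than $n$. Either $e$ halts on all inputs and $W_e$ contains every $n\ge1$, or $W_e$ is finite. Let $\Gamma_0$ be the free product over all $e$ of the groups
\[\bigl\langle a_e,k_e,k'_e\ \bigm|\ a_e^n=\omega_{2n}(k_e,k'_e)\;a_e\;\omega_{2n+1}(k_e,k'_e)\text{ for }n\in W_e\bigr\rangle.\]
By Theorems~\ref{thm:HNN} and~\ref{thm:Higman}, $\Gamma_0$ embeds in a finitely presented group $\Gamma$, and words for $a_e,k_e,k'_e$ are computable from $e$.

Given $e$, take as letters the generators of $\Gamma$ and two further letters $x,y$. Impose that the generators are orthogonal operators satisfying the relations of $\Gamma$. Impose also
\[a_ex=x,\qquad k_ey=y,\qquad k'_ey=y,\qquad y^*a_ey=0.\]
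We claim that $x^*y$ vanishes exactly when $e$ halts on all inputs.

Suppose that it halts on all inputs. Then $y^*a_e^ny=y^*a_ey=0$ for all $n\ge1$. Take $\xi$ in the range of $x$ and $\zeta$ in the range of $y$. The vectors $a_e^n\zeta$ are pairwise orthogonal and have equal norm. Each has inner product $\langle\xi,\zeta\rangle$ with $\xi$. Bessel's inequality forces this number to be zero, so $x^*y=0$.

Suppose instead that $W_e$ is finite. Choose $m\ge2$ larger than all its elements. Let $a$ be an $m$-cycle in the symmetric group $S_m$, and let $F$ be the stabilizer of a point. Every permutation moving that point lies in $FaF$. So there is a generating sequence $(g_j)$ of $F$ with $a^n=g_{2n}ag_{2n+1}$ for all $n\in W_e$. Embed $F$ in the group $K=\langle k,k'\rangle$ of Theorem~\ref{thm:HNN}, and put $\Gamma'=S_m*_FK$. In this amalgam $S_m\cap K=F$, so $a\notin K$.

Map $a_e,k_e,k'_e$ to $a,k,k'$, and map the other free factors of $\Gamma_0$ to the identity. Then $\Gamma_0$ acts on $\ell^2(\Gamma'/K)$. The indicator $\zeta$ of the coset $K$ is fixed by $k,k'$ and is orthogonal to $a\zeta$. The vector $\xi=\sum_{j=0}^{m-1}a^j\zeta$ is fixed by $a$, and $\langle\xi,\zeta\rangle\ge1$. The induced representation of $\Gamma$ contains this representation of $\Gamma_0$. In it, let $x$ and $y$ be the projections onto the lines spanned by $\xi$ and $\zeta$. All relations hold, and $x^*y\ne0$.
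\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}]
Combine Propositions~\ref{prop:operators} and~\ref{prop:vanishing}. A $\Pi^0_2$-hard set is not recursively enumerable, and neither is its complement.
\end{proof}

\end{document}
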